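# Conflicts of Bounded Degree: An Occurrence-Based Dichotomy for Finite-Valued Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many occurrences of one variable must be linked in order to explain an inconsistency. We use Salhi's Minimal Inconsistency Relations (MIRs), and call the size of the largest class of an MIR its degree. We classify all finite-valued fragments, that is, all sets of relations on a finite domain closed under primitive positive definitions. If the fragment has a weak near-unanimity polymorphism, then every inconsistent base, once its formulas are repeated often enough, has an MIR whose degree is bounded in terms of the number of truth values alone. In every other fragment, some bases require a degree linear in their length, however often they are repeated. This characterizes the borderline of the Bulatov–Zhuk dichotomy without any complexity assumption. It also shows that every finite structure with a weak near-unanimity polymorphism has an obstruction set of bounded degree. Without repetition, the degree is bounded exactly when the core algebra of the fragment has an edge operation. Additionally, we show that MIRs can be recognized in polynomial time for finite languages of the latter kind, and that the problem is $\Pi_2^p$-complete for classical propositional bases.

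## 1 Introduction

An inconsistent base is usually explained by a minimal inconsistent subset. Such a subset tells us which formulas take part in a conflict, but not how they interact. Salhi [16] proposed a finer explanation. All variable occurrences are first made independent, and a Minimal Inconsistency Relation (MIR) then identifies just enough of them to bring the contradiction back. Related ideas appear in Andrews' matings [2], in ambiguity-adaptive logic [21], and in Szeider's homomorphisms of clause sets [19]. Salhi leaves open both the computational problems raised by MIRs and their extension to other logics.

Each class of an MIR is a group of occurrences that must all have the same meaning for the conflict to arise. We call the size of the largest class the *degree* of the MIR. Minimality does not keep the degree small. For instance, the only MIR of
$$\{p,\ p\to p_1,\ \ldots,\ p\to p_d,\ \neg(p_1\wedge\cdots\wedge p_d)\}$$
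links all $d+1$ occurrences of $p$. Here the large class disappears if the fact $p$ may be used $d$ times, once for each rule. By contrast, no amount of repetition brings the degree of $\{p\vee\cdots\vee p,\ \neg p\vee\cdots\vee\neg p\}$ below the length of its clauses. The usual way of reducing the number of occurrences [20] is not available, because it adds formulas that the base does not contain.

In this article, we determine when conflicts of bounded degree suffice. We consider all *fragments* over a finite set of truth values. These are the languages closed under definitions by conjunction, equality and existential quantification, such as the Horn, Krom and affine fragments.

Our main result, Theorem 2, concerns bases with repetition. If a fragment has a weak near-unanimity (WNU) polymorphism, every inconsistent base has a repetition with an MIR of constant degree. The constant depends only on the number of truth values. If it has none, some bases of length $n$ require degree about $n/2$. The WNU condition is the one that separates polynomial-time from NP-complete constraint languages in the theorem of Bulatov [6] and Zhuk [22].

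This result belongs to the study of *dualities*, which explains tractability by the existence of simple obstructions [7–9]. Obstructions of bounded treewidth account only for the languages solvable by local consistency, and thus miss linear equations [3,8]. For those languages, obstructions of bounded degree can be read off known consistency results [12]. We obtain them for all WNU languages. To our knowledge, neither this fact nor the characterization was known.

Our proof uses Zhuk's structure theory of finite algebras [23] and follows his strategy of shrinking the domains of the variables [22]. The new ingredient is the invariant: all bounded-degree unfoldings of the base remain consistent. Since we may lose a constant factor in the degree at each step, the affine case reduces to a zero-sum argument.

We also classify fragments when repetition is not allowed (Theorem 1). The degree is then bounded exactly when the core algebra has an edge operation, the condition known as *few subpowers* [5]. For finite languages of this kind, MIRs can be recognized and computed in polynomial time. For classical propositional bases, recognition is $\Pi_2^p$-complete (Theorem 3), whereas it is DP-complete for minimal inconsistent subsets [15].

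## 2 Preliminaries

We fix a finite set $A$ of truth values, with $q=|A|\ge 2$. A *language* is a set of nonempty relations on $A$ of positive finite arities. A *formula* has the form $R(p_1,\ldots,p_k)$, where $R$ is in the language and the variables need not be distinct. A *base* $K$ is a finite list of formulas. A *model* assigns values to the variables so that every formula holds, and $K$ is *consistent* if it has a model.

We write $\mathsf{var}(K)$ for the set of variables of $K$ and $Occ(K)$ for the set of their occurrences. The *length* of $K$ is $|Occ(K)|$. The base $K^N$ lists every formula of $K$ exactly $N$ times, with the same variables.

An *o-model* of $K$ is a map $Occ(K)\to A$ that sends the occurrences of each formula to a tuple of its relation. An equivalence relation on $Occ(K)$ is *compliant* if it relates only occurrences of the same variable. A compliant relation is *consistent* if some o-model is constant on each of its classes, and *inconsistent* otherwise. The largest compliant relation is denoted by $\sim_c^K$. It is consistent iff $K$ is.

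**Definition 1 (MIR [16]).** An MIR of $K$ is an inconsistent compliant relation that is minimal under inclusion.

A *split* of an equivalence relation divides one class into two nonempty parts. An inconsistent relation is an MIR iff all its splits are consistent.

A classical formula fits this setting as follows: take $A=\{0,1\}$, and let $R$ be the set of models of the formula after all its occurrences have been renamed apart. Definition 1 is then the definition of [16]. Bases are sets in that paper, but repetitions can be simulated by double negations.

We now recall some algebraic notions; see [4] for background. A *polymorphism* of a language is an operation on $A$ that preserves each of its relations when applied coordinatewise. A *fragment* is a language that contains every nonempty relation preserved by all its polymorphisms. The smallest fragment containing a language $\Gamma$ has the same polymorphisms as $\Gamma$. It consists of the nonempty relations that are *pp-definable* from $\Gamma$, that is, definable by conjunction, equality and existential quantification.

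An operation $f$ is *idempotent* if $f(a,\ldots,a)=a$ for all $a$. It is a *WNU* if it has arity at least two and, for all $a,b$,
$$f(b,a,\ldots,a)=f(a,b,a,\ldots,a)=\cdots=f(a,\ldots,a,b).$$
For $k\ge2$ and $I\subseteq\{1,\ldots,k\}$, let $\tau_I(a,b)$ be the $k$-tuple with $b$ at the positions in $I$ and $a$ elsewhere. A *$k$-edge operation* is a $(k+1)$-ary operation $f$ such that, for all $a,b$,
$$f\big(\tau_{\{1,2\}}(a,b),\tau_{\{1\}}(a,b),\ldots,\tau_{\{k\}}(a,b)\big)=(a,\ldots,a).$$

To pass to idempotent operations, fix a unary polymorphism $e$ whose image $A_0$ is as small as possible. Replacing $e$ by a power, we assume $e\circ e=e$. The *core algebra* $\mathbf A_0$ has universe $A_0$. Its operations are the idempotent operations on $A_0$ that are restrictions of polymorphisms.

For every polymorphism $f$, the map $\sigma_f(a)=e(f(a,\ldots,a))$ permutes $A_0$, by the minimality of $A_0$. Its inverse on $A_0$ is one of its powers. Hence the restriction $f^\circ$ of $\sigma_f^{-1}\circ e\circ f$ to $A_0$ is an operation of $\mathbf A_0$. If $f$ is a WNU, so is $f^\circ$. Conversely, if a polymorphism $g$ restricts to a WNU on $A_0$, then $g(e(x_1),\ldots,e(x_m))$ is a WNU polymorphism. Thus a language has a WNU polymorphism iff its core algebra has a WNU operation.

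A *subuniverse* of an algebra is a subset closed under its operations. A subset of $B^m$ is *subdirect* if it projects onto $B$ in every coordinate. Applying $e$ turns any model or o-model into one with values in $A_0$. The models with values in $A_0$ form a subuniverse of a power of $\mathbf A_0$, and so do the o-models.

The next proposition collects the known structural results that we use.

**Proposition 1.** *Let $\mathbf B$ be a finite algebra whose operations are idempotent.*

1. *If $\mathbf B$ has no edge term operation, there are sets $\emptyset\ne C\subsetneq F\subseteq B$ such that $F^d\setminus(F\setminus C)^d$ is a subuniverse of $\mathbf B^d$ for every $d$.*
2. *If $\mathbf B$ has no WNU term operation, there are disjoint nonempty sets $C_0,C_1\subseteq B$ such that $(C_0\cup C_1)^d\setminus C_i^d$ is a subuniverse of $\mathbf B^d$ for every $d$ and $i\in\{0,1\}$.*
3. *If $\mathbf B$ has a WNU term operation and $|B|\ge2$, then at least one of the following holds.*
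   - *(Helly) There is a nonempty proper subuniverse $C$ with the following property. For $m\ge 2$, a subdirect subuniverse of $\mathbf B^m$ meets $C^m$ whenever each of its projections on two coordinates meets $C^2$.*
   - *(Affine) There is a surjection $\pi$ from $B$ onto a nonzero vector space $W$ over a finite prime field, whose fibres are subuniverses, and a term operation $f$ with $\pi(f(a,b,c))=\pi(a)-\pi(b)+\pi(c)$.*

*Proof.* Property 1 is the cube term blocker theorem [13], together with the equivalence of cube and edge terms [5]; see [11, Theorem 4 and Proposition 8].

In the absence of a WNU, some subalgebra has a quotient with at least two elements on which all operations are projections. See [14], or [23, Lemma 4.5] with a prime arity greater than $|B|$. Any two classes of this quotient satisfy Property 2.

In the presence of a WNU, no such quotient exists. Theorem 3.3 and Lemma 3.4 of [23] then give either an affine quotient as stated, or a nonempty proper *strong* subuniverse $C$. By [23, Theorem 3.5(3)], no subdirect subuniverse of $\mathbf B^m$ with $m\ge3$ misses $C^m$ while all its projections on $m-1$ coordinates meet $C^{m-1}$. Projecting a supposed counterexample on a minimal set of coordinates gives the Helly property. ∎

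## 3 Degree of Occurrence-based Conflicts

**Definition 2 (Degree).** The degree of a compliant relation is the size of its largest class.

**Example 1.** The base $K_d=\{p,\ p\to p_1,\ldots,p\to p_d,\ \neg(p_1\wedge\cdots\wedge p_d)\}$ is inconsistent, and every split of $\sim_c^{K_d}$ is consistent. Its only MIR therefore has degree $d+1$.

Our lower bounds are built over the core algebra. The following proposition transfers them to the fragment, by the standard device of naming the elements of a core.

**Proposition 2.** *Let $\mathcal L$ be a fragment, and let $K_0$ be an inconsistent base whose relations are nonempty subuniverses of powers of $\mathbf A_0$. There is an inconsistent base $K$ over $\mathcal L$, with $|A_0|$ additional occurrences in each formula, such that for every $N$, each inconsistent relation on $Occ(K^N)$ restricts to an inconsistent relation on $Occ(K_0^N)$.*

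*Proof.* Let the tuple $\bar a$ list $A_0$, and let $\bar z$ be a tuple of as many new variables. For a relation $Q$ of $K_0$, let $\widehat Q$ consist of all tuples $f((\bar a,t_1),\ldots,(\bar a,t_m))$, where $f$ is a polymorphism and $t_1,\ldots,t_m\in Q$. Then $\widehat Q\in\mathcal L$ and $\{\bar a\}\times Q\subseteq \widehat Q$. We obtain $K$ by replacing each formula $Q(\bar p)$ with $\widehat Q(\bar z,\bar p)$.

Every o-model of $K_0^N$ extends to $K^N$ by giving all occurrences of $z_i$ the value $a_i$. This proves the claim about restrictions.

Suppose that $K$ has a model $\omega$. For each formula, write $(\omega(\bar z),\omega(\bar p))=f((\bar a,t_1),\ldots,(\bar a,t_m))$. We have $\sigma_f(a_i)=e(\omega(z_i))$, so $\sigma_f$ is the same permutation $\sigma$ of $A_0$ for all formulas. Moreover, $\sigma^{-1}(e(\omega(\bar p)))=f^\circ(t_1,\ldots,t_m)\in Q$. Thus $\sigma^{-1}\circ e\circ\omega$ is a model of $K_0$, a contradiction. ∎

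**Theorem 1.** *Let $\mathcal L$ be a fragment.*

1. *If its core algebra has an edge operation, then the degrees of all MIRs of all bases over $\mathcal L$ are bounded by a constant.*
2. *Otherwise, there are inconsistent bases over $\mathcal L$ of arbitrarily large length $n$ all of whose MIRs have degree at least $n-2q$.*

*Proof.* *Property 1.* Let $f$ be a $k$-edge operation of $\mathbf A_0$. By Ramsey's theorem, there is a $w$ such that every colouring of the pairs of a $w$-element set with $q^2$ colours has a monochromatic subset of size $k+1$.

Let $\sim$ be inconsistent, with a class $O=\{o_1,\ldots,o_d\}$ where $d\ge w$. For $1\le i<j\le w$, consider the split that separates $S_{ij}=\{o_i,\ldots,o_{j-1}\}$ from the rest of $O$. We show that one of these splits is inconsistent, so that $\sim$ is not an MIR.

Assume the contrary, and choose for each split a witnessing o-model with values in $A_0$. Colour $\{i,j\}$ by $(a,b)$, where $b$ is the value of this o-model on $S_{ij}$ and $a$ is its value on $O\setminus S_{ij}$. Take indices $i_0<\cdots<i_k$ all of whose pairs have the same colour $(a,b)$. The sets $S_l=S_{i_{l-1}i_l}$, for $1\le l\le k$, are disjoint, and $S_1\cup S_2=S_{i_0i_2}$.

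Apply $f$ to the o-models chosen for $S_1\cup S_2,S_1,\ldots,S_k$. The result is an o-model that is constant on every class other than $O$. It equals $a$ on each $S_l$ by the edge identities, and on the rest of $O$ by idempotence. Hence $\sim$ is consistent, a contradiction.

*Property 2.* Take $C\subsetneq F$ from Proposition 1(1), and choose $a\in F\setminus C$ and $b\in C$. Let $K_0$ consist of $Q(p,\ldots,p)$, where $Q=F^d\setminus(F\setminus C)^d$, and the unary formula $p\in\{a\}$. This base is inconsistent. Every compliant relation with at least two classes is consistent: give the value $a$ to the class of the occurrence in the unary formula, and $b$ to the other classes. Proposition 2 yields a base of length at most $d+1+2q$ whose MIRs all have degree at least $d+1$. ∎

## 4 A Relaxed Notion: Conflicts with Repetition

Theorem 1 excludes a fragment as simple as Horn logic. In this section, we allow an explanation to use a formula several times, and show that this is enough for precisely the fragments with a WNU polymorphism.

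**Example 2.** Consider $d$ copies of the base $K_d$ from Example 1. Link the $i$th copy of the fact $p$ to the premise of one copy of $p\to p_i$. Link the conclusions of these $d$ rules to the corresponding occurrences in a single copy of the last formula. This gives an MIR of degree $2$.

It is convenient to regard such a relation as a base in its own right, with one variable per class. The resulting objects are a simple form of Zhuk's coverings [22].

**Definition 3 (Unfolding).** An unfolding of $K$ is a base $J$ with a map $h$ from its variables to $\mathsf{var}(K)$ such that, for each formula $R(x_1,\ldots,x_k)$ of $J$, the formula $R(h(x_1),\ldots,h(x_k))$ belongs to $K$. We allow $J$ to have finitely many variables that occur in no formula. A variable $x$ lies *above* $h(x)$. Its *degree* is its number of occurrences, and the degree of $J$ is the maximum of these numbers.

Disjoint unions of unfoldings are unfoldings. So is the result of identifying variables that lie above the same variable of $K$. We now fix $K$.

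**Definition 4 (Domain System).** A domain system $D$ assigns to each $p\in\mathsf{var}(K)$ a nonempty subuniverse $D_p$ of $\mathbf A_0$. A *$D$-model* of an unfolding is a model in which every variable $x$ takes a value in $D_{h(x)}$. For an integer $r\ge1$:

- $D$ is *$r$-consistent* if every unfolding of degree at most $r$ has a $D$-model;
- $D$ is *$r$-stable* if, in every such unfolding, each variable $x$ takes each value of $D_{h(x)}$ in some $D$-model.

An $r$-stable system is $r$-consistent, and both properties persist when $r$ decreases. The $D$-models of an unfolding form a subuniverse of a power of $\mathbf A_0$. We write $E\subseteq D$ when $E_p\subseteq D_p$ for all $p$.

We first show that stability can be restored at the price of a factor $q$ in the degree. This price does not depend on the number of propagation steps.

**Proposition 3.** *If $D$ is $qr$-consistent, then some domain system $E\subseteq D$ is $r$-stable.*

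*Proof.* We maintain a domain system $E\subseteq D$ and, for each $p$, an unfolding $G_p$ with a root variable above $p$, such that:

1. $G_p$ has degree at most $qr$;
2. its root has degree at most $r(|D_p|-|E_p|)$;
3. its root takes a value in $E_p$ in every $D$-model of $G_p$.

Initially $E=D$, and $G_p$ is a single variable with no formula.

Suppose that $E$ is not $r$-stable. Then there is an unfolding $J$ of degree at most $r$, with a variable $x$ above some $p$, such that the set $S$ of values of $x$ in the $E$-models of $J$ is a proper subset of $E_p$.

For each variable $y$ of $J$, take a fresh copy of $G_{h(y)}$ and identify its root with $y$. Call the result $G$. Each such $y$ now has degree at most $r+r(q-1)$, so $G$ has degree at most $qr$. Hence $G$ has a $D$-model. By (3), every $D$-model of $G$ restricts to an $E$-model of $J$, and so gives $x$ a value in $S$. In particular, the subuniverse $S$ is nonempty. The degree of $x$ in $G$ is at most
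$$r+r(|D_p|-|E_p|)\le r(|D_p|-|S|).$$
We may therefore replace $E_p$ by $S$, and $G_p$ by $G$ rooted at $x$. Each replacement shrinks a domain, so the process ends with an $r$-stable system. ∎

The next two propositions shrink, all at once, the domains equal to a given subuniverse $B$. They correspond to the two cases of Proposition 1(3).

**Proposition 4.** *Let $E$ be $2r$-stable, and let $\mathbf B$ be a subalgebra of $\mathbf A_0$ satisfying (Helly). There is an $r$-consistent system $D\subseteq E$ in which no domain equals $B$.*

*Proof.* Let $C$ be given by (Helly), and let $P=\{p:E_p=B\}$. Say that $p,p'\in P$ *clash* if some unfolding of degree at most $2r$ has distinct variables $u$ above $p$ and $v$ above $p'$, each of degree at most $r$, such that no $E$-model gives both of them values in $C$. This relation is symmetric.

No $p$ clashes with itself. Indeed, identifying $u$ and $v$ would give an unfolding of degree at most $2r$. By stability, the merged variable takes a value in $C$ in some $E$-model.

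Choose a maximal set $X\subseteq P$ with no clashing pair. Each $p\in P\setminus X$ clashes with a member of $X$. Fix a witnessing unfolding $G_p$, with $u_p$ above $p$ and $v_p$ above that member. Define $D$ as follows:

- for $p\in X$, let $D_p=C$;
- for $p\in P\setminus X$, let $D_p$ be the set of values of $u_p$ in those $E$-models of $G_p$ that give $v_p$ a value in $C$;
- for $p\notin P$, let $D_p=E_p$.

In the second case, $D_p$ is a subuniverse, is nonempty by stability, and is disjoint from $C$. Thus $D\subseteq E$ is a domain system, and none of its domains equals $B$.

Let $J$ be an unfolding of degree at most $r$. For each variable $y$ of $J$ above some $p\in P\setminus X$, attach a fresh copy of $G_p$ by identifying $u_p$ with $y$. The resulting unfolding $J'$ has degree at most $2r$. *Mark* the variables of $J$ that lie above $X$, together with all the copies of the variables $v_p$. Every marked variable lies above $X$ and has degree at most $r$ in $J'$.

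We claim that some $E$-model of $J'$ gives all marked variables values in $C$. If there is at most one marked variable, this follows from stability. Otherwise, project the $E$-models of $J'$ on the marked variables. By stability, we obtain a subdirect subuniverse of a power of $\mathbf B$. Each of its projections on two coordinates meets $C^2$, since otherwise $J'$ would witness a clash within $X$. The claim follows from (Helly).

By the definition of $D$, this model restricts to a $D$-model of $J$. ∎

**Proposition 5.** *Let $E$ be $qr$-consistent, and let $\mathbf B$ be a subalgebra of $\mathbf A_0$ satisfying (Affine). There is an $r$-consistent system $D\subseteq E$ in which no domain equals $B$.*

*Proof.* Let $\pi:B\to W$ be given by (Affine), and let $P=\{p:E_p=B\}$. For each map $\beta:P\to W$, put $D^\beta_p=\pi^{-1}(\beta(p))$ if $p\in P$, and $D^\beta_p=E_p$ otherwise. It suffices to show that some $D^\beta$ is $r$-consistent.

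Assume the contrary. For each $\beta$, choose an unfolding of degree at most $r$ with no $D^\beta$-model, and let $J$ be the disjoint union of these unfoldings. Let $Y$ be the set of variables of $J$ above $P$. Consider the following subsets of $W^Y$:
$$M=\{(\pi(\omega(y)))_{y\in Y}:\omega\text{ is an }E\text{-model of }J\},\qquad T=\{(\beta(h(y)))_{y\in Y}:\beta\in W^P\}.$$
The set $T$ is a linear subspace. The set $M$ is nonempty and closed under $a-b+c$. As the field is prime, $M=m+H$ for a vector $m$ and a subspace $H$. By the choice of $J$, we have $M\cap T=\emptyset$, and so $m\notin H+T$. Hence there is a linear form
$$\lambda(\xi)=\sum_{y\in Y}\lambda_y(\xi_y),\qquad \lambda_y\in W^*,$$
that equals $0$ on $T$ and $1$ on $M$.

Since $\lambda$ vanishes on $T$, we have $\sum_{y\in h^{-1}(p)}\lambda_y=0$ for every $p\in P$. Partition each set $h^{-1}(p)$ into minimal nonempty groups whose forms sum to zero. In any ordering of such a group, the nonempty initial segments have pairwise distinct sums, by minimality. Each group therefore has at most $|W^*|\le q$ members.

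Identify the variables within each group. The resulting unfolding has degree at most $qr$, so it has an $E$-model. This model gives a vector $\xi\in M$ that is constant on every group. Each group contributes zero to $\lambda(\xi)$, which contradicts $\lambda(\xi)=1$. ∎

We can now prove the main result. Put $c(q)=q^{2^{q+1}}$.

**Theorem 2.** *Let $\mathcal L$ be a fragment over $q$ truth values.*

1. *If $\mathcal L$ has a WNU polymorphism, then for every inconsistent base $K$ over $\mathcal L$, some repetition $K^N$ has an MIR of degree at most $c(q)$.*
2. *Otherwise, there are inconsistent bases $K$ over $\mathcal L$ of arbitrarily large length $n$ such that, for every $N$, all MIRs of $K^N$ have degree greater than $n/2-q$.*

*Proof.* *Property 1.* We first show that $K$ has an inconsistent unfolding of degree at most $c(q)$. Assume that it has none.

List the subuniverses of $\mathbf A_0$ with at least two elements as $B_1,\ldots,B_t$, in order of nonincreasing size. Put $r_i=q^{2(t-i)}$. Since $t<2^q$, we have $r_0\le c(q)$. For $0\le i\le t$, we construct an $r_i$-consistent system $D^i$ none of whose domains is among $B_1,\ldots,B_i$.

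For $D^0$, take every domain to be $A_0$. This system is $r_0$-consistent by our assumption, since $e$ sends models to models with values in $A_0$.

Given $D^{i-1}$, Proposition 3 provides a $qr_i$-stable system $E\subseteq D^{i-1}$. The subalgebra on $B_i$ has a WNU operation, so it satisfies (Helly) or (Affine). As $q\ge2$, Proposition 4 or Proposition 5 gives an $r_i$-consistent system $D^i\subseteq E$ with no domain equal to $B_i$. No earlier $B_j$ reappears, because a domain that shrinks either becomes a singleton or moves later in the list.

All domains of $D^t$ are singletons, and $D^t$ is $1$-consistent. Renaming all occurrences of $K$ apart gives an unfolding of degree $1$. Its $D^t$-model gives the same value to all occurrences of each variable of $K$. Thus $K$ is consistent, a contradiction.

Now let $J$ be an inconsistent unfolding of degree at most $c(q)$, with $N$ formulas. Match its $j$th formula with the image of that formula in the $j$th copy of $K$. Relate two occurrences of $K^N$ when they are matched with occurrences of the same variable of $J$, and leave the others in singleton classes. This relation is compliant and inconsistent, and has degree at most $c(q)$. Any MIR contained in it is as required.

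*Property 2.* Take $C_0,C_1$ from Proposition 1(2), and put $Q_i=(C_0\cup C_1)^d\setminus C_i^d$. The base $K_0$ consisting of $Q_0(p,\ldots,p)$ and $Q_1(p,\ldots,p)$ is inconsistent.

Consider a compliant relation of degree at most $d$ on $Occ(K_0^N)$. Any $m$ formulas contain $md$ occurrences, and hence meet at least $m$ classes. By Hall's theorem, we can assign distinct classes to the formulas so that each formula meets its class. Give the class assigned to a copy of $Q_i$ a value in $C_{1-i}$, and give the remaining classes any values in $C_0\cup C_1$. This is an o-model, so the relation is consistent.

Proposition 2 now yields an inconsistent base $K$ of length $n\le 2d+2q$ such that all MIRs of all $K^N$ have degree greater than $d$. ∎

The proof also bounds the number of repetitions.

**Proposition 6.** *For a base of length $n$, Theorem 2(1) holds with $N\le2^{n^{O(1)}}$, where the implied constant depends only on $q$. For every fixed bound on the degree, some Horn bases require $N\ge2^{\Omega(n)}$.*

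*Proof.* Restrict Definition 4 to unfoldings with a given number of variables. We check how large the unfoldings in each hypothesis must be for the conclusion to hold up to $s\ge2$ variables.

- In Proposition 3, there are at most $qn$ replacements, and each multiplies the largest size by at most $s$. Size $s^{qn}$ suffices.
- In Proposition 5, size $q^ns$ suffices.
- In Proposition 4, consider the clashes witnessed with at most $s^i$ variables. This relation grows with $i$, so it is the same for $i$ and $i+1$ for some $1\le i\le n^2+1$. Use this relation in the proof, with witnesses $G_p$ of size at most $s^i$. Then $J'$ has at most $s^{i+1}$ variables, so size $s^{n^2+2}$ suffices.

Each step thus raises the size to a power polynomial in $n$. There are fewer than $2^{q+1}$ steps, and the final unfolding has $n$ variables. We obtain an inconsistent unfolding with $2^{n^{O(1)}}$ variables and at most $c(q)$ times as many formulas.

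For the lower bound, fix a degree $w$. Let $K$ consist of the fact $p_0$, the formula $\neg p_m$, and the rules $p_{i-1}\wedge\cdots\wedge p_{i-1}\to p_i$ with $2w$ premises, for $1\le i\le m$. Given an MIR of $K^N$ of degree at most $w$, introduce one variable per class and run forward chaining. Let $t_i$ count the copies of the $i$th rule that fire, where the fact is rule $0$. Inconsistency gives $t_m\ge1$. For $i\ge 1$, the $2wt_i$ premises of the firing copies involve at least $2t_i$ variables, each derived by a different copy of rule $i-1$. Hence $N\ge t_0\ge2^m$. ∎

For two truth values, the best constant is much smaller than $c(2)$.

**Proposition 7.** *For $q=2$, Theorem 2(1) holds with degree $3$, and in general not with degree $2$.*

*Proof.* A Boolean fragment with a WNU polymorphism is preserved by a constant operation, or is Horn, dual Horn, affine or Krom [4,17]. In the first case, all bases are consistent. In the other cases, each relation is a conjunction of clauses or equations of the corresponding kind. Each of these can be taken from its own copy of the formula, so it suffices to unfold sets of clauses or equations.

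For Horn and dual Horn clauses, write a refutation by unit propagation as a tree. This gives degree $2$. For equations, choose some that sum to $0=1$ and pair up the occurrences of each variable in them. This also gives degree $2$.

For Krom clauses, a refutation by unit propagation again gives degree $2$. If there is none, the binary clauses alone are inconsistent. There are then implication chains from $p$ to $\neg p$ and from $\neg p$ to $p$, for some $p$. Unfold the first chain into a path entailing $\neg x_1\vee\neg x_2$. For $i=1,2$, unfold the second into a cycle entailing $x_i$. The result has degree at most $3$.

Finally, $\{p\vee p,\neg p\vee\neg p\}$ requires degree $3$ by the argument for Theorem 2(2). ∎

## 5 Degree-based Consistency Criteria

A language has *duality of degree $c$* if every inconsistent base over it has an inconsistent unfolding of degree at most $c$. In the terminology of [7], the corresponding structure has an obstruction set whose members have degree at most $c$. Since inconsistent unfoldings and inconsistent relations on repetitions translate into each other, Theorem 2 gives the following.

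**Corollary 1.** *Every language over $q$ truth values with a WNU polymorphism has duality of degree $c(q)$. Conversely, if for a single constant $c$ all finite languages pp-definable from $\Gamma$ have duality of degree $c$, then $\Gamma$ has a WNU polymorphism.*

The converse does not hold for a finite language taken alone. If $R$ is the 1-in-3 relation, then $R(x,y,z)\wedge R(x',y,z)$ entails $x=x'$. Copies of the formulas of a base can therefore chain together all occurrences of a variable. So $\{R\}$ has duality of degree $3$, although its consistency problem is NP-complete.

Corollary 1 also lets us remove the hypothesis on degrees from the Lovász Local Lemma.

**Corollary 2.** *Let $K$ be a base over a language with a WNU polymorphism, in which each formula has at most $k$ variables and repeats none of them. Suppose that the variables can be given independent random values so that each formula fails with probability at most $1/(3c(q)k)$. Then $K$ is consistent, however often its variables occur.*

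*Proof.* Let $J$ be an unfolding of degree at most $c=c(q)$. Give each variable $x$ an independent value distributed like that of $h(x)$. The variables of a formula of $J$ are distinct, so it fails with the same probability as its image. It shares variables with at most $k(c-1)\le kc-1$ other formulas. The Local Lemma [1] applies when the failure probability is at most $1/(3(\Delta+1))$, where $\Delta$ bounds the number of dependencies. Hence $J$ is consistent, and Corollary 1 concludes the proof. ∎

This statement fails for unrestricted clauses, as the $2^k$ clauses on $k$ variables show. Moreover, the order $1/k$ is optimal already for Horn clauses. For $0\le i\le k$ and $1\le j\le k$, let $p_{i,j}$ be false with probability $i/k$. Take the facts $p_{0,j}$, the rules $p_{i,1}\wedge\cdots\wedge p_{i,k}\to p_{i+1,j}$ for $i<k$, and $\neg p_{k,1}$. This base is inconsistent. Only the rules can fail, and they do so with probability $(1-i/k)^k(i+1)/k\le1/k$.

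## 6 Recognizing and Computing MIRs

A class of size $d$ has $2^{d-1}-1$ splits, so large classes make minimality expensive to test. The next theorem shows that this difficulty is real in classical logic.

**Theorem 3.**

1. *For every finite language whose core algebra has an edge operation, one can recognize MIRs, and compute an MIR of an inconsistent base, in polynomial time.*
2. *For classical propositional bases, recognizing MIRs is $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a SAT oracle computes an MIR of every inconsistent base.*

*Proof.* *Property 1.* Consistency over such a language is decidable in polynomial time [10]. Let $w$ be as in the proof of Theorem 1. If an inconsistent relation has a class of size at least $w$, then one of the $\binom w2$ splits listed there is inconsistent. Otherwise, it has only linearly many splits. Thus linearly many consistency tests either certify minimality or find an inconsistent split. Starting from $\sim_c^K$, we reach an MIR after at most $|Occ(K)|$ splits.

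*Property 2.* The problem is in $\Pi_2^p$, since it asks that the relation be inconsistent and that every split be consistent.

For hardness, let $\Psi$ be a CNF whose clauses are nonempty and repeat no variable, and let $x_1,\ldots,x_k$, with $k\ge1$, be some of its variables. It is $\Sigma_2^p$-complete to decide whether some assignment to the $x_i$ makes $\Psi$ inconsistent [18]. Using new variables $u,v_0,\ldots,v_k$, form the following pairs of clauses $(\alpha_j,\beta_j)$, numbered from $1$ to $m$:

- $(\gamma,v_0)$ for each clause $\gamma$ of $\Psi$;
- $(x_i,v_i)$ and $(\neg x_i,v_i)$ for each $i$;
- $(u,\ \neg v_1\vee\cdots\vee\neg v_k)$.

The $\alpha_j$ share no variable with the $\beta_j$. For $I\subseteq\{1,\ldots,m\}$, write $\alpha_I$ and $\beta_I$ for the conjunctions over $I$, and $\bar I$ for the complement of $I$. The formula $\beta_{\bar I}$ is inconsistent iff $\bar I$ contains the last pair and at least one of the two pairs for each $i$. Hence the instance is positive iff

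$$\alpha_I\text{ and }\beta_{\bar I}\text{ are both inconsistent for some }I. \tag{$*$}$$

With new variables $p,z_1,\ldots,z_m$, put $\theta=\bigwedge_j(\alpha_j\vee z_j)$ and $\theta'=\bigwedge_j(\beta_j\vee z_j)$. Define, in negation normal form,
$$U=\{\theta,\ \theta',\ \neg\theta\vee\neg\theta'\},\qquad V=\{\neg z_1,\ldots,\neg z_m,\ z_1\vee\cdots\vee z_m\},$$
$$K=\{\neg p\vee\phi:\phi\in U\}\cup\{p\vee\phi:\phi\in V\}.$$
Both $U$ and $V$ are inconsistent, and therefore so is $K$.

*Step 1: the class of $p$ has an inconsistent split iff $(*)$ holds.* After a split of this class, a model must give its two parts different values. The two ways of doing so require complementary subsets of $U\cup V$ to hold. Thus an inconsistent split exists iff $U\cup V$ has a partition into two inconsistent sets other than $\{U,V\}$.

Let $Z\subseteq U\cup V$ contain neither $U$ nor $V$, and put $I=\{j:\neg z_j\in Z\}$. Clearly $Z$ is inconsistent if $\theta\in Z$ and $\alpha_I$ is inconsistent, or if $\theta'\in Z$ and $\beta_I$ is inconsistent. In all other cases it has a model, obtained as follows. If $I$ is empty, replace it by $\{1\}$. Make $z_j$ false exactly for $j\in I$. Satisfy $\alpha_I$ if $\theta\in Z$, and otherwise falsify some $\alpha_j$ with $j\in I$. Treat $\theta'$ and the $\beta_j$ in the same way.

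In particular, proper subsets of $U$ and of $V$ are consistent. So in a partition into two inconsistent sets other than $\{U,V\}$, neither part contains $U$ or $V$, and $(*)$ follows. Conversely, $(*)$ gives the partition formed by $\{\theta\}\cup\{\neg z_j:j\in I\}$ and its complement.

*Step 2: replacing any one occurrence of a literal other than $p,\neg p$ by $\top$ makes $K$ consistent.* For an occurrence in $V$, set $p=0$ and make all $z_i$ false, except $z_j$ if the occurrence is $\neg z_j$. For an occurrence in $U$, we may assume by symmetry that it belongs to the clause $\alpha_j\vee z_j$ of $\theta$, or to the negation of that clause in $\neg\theta$. Set $p=1$, make $z_i$ true for $i\ne j$, and satisfy $\beta_j$. In the first case, falsify $\alpha_j\vee z_j$. In the second, make only the corresponding literal of $\alpha_j\vee z_j$ true.

*Step 3: protecting the other variables.* For each variable $y\ne p$, rename its positive occurrences to $y^+$ and its negative occurrences to $y^-$, and add the clause $\neg y^+\vee y^-$. Call the result $K'$. By monotonicity, this change preserves consistency and inconsistency, whether or not the class of $p$ is split.

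In a split of the class of $y^+$, one part contains only positive occurrences coming from $K$. Apply Step 2 to one of them, copy the value of each variable to its two renamed versions, and give this part the value $1$. We obtain an o-model, so the split is consistent. The case of $y^-$ is symmetric.

Consequently, $\sim_c^{K'}$ is an MIR iff $(*)$ fails, which proves hardness. When $\sim_c^{K'}$ is an MIR, it is the only one. Computing any MIR of $K'$ therefore decides $(*)$, and doing so in polynomial time with a SAT oracle would give $\Sigma_2^p=\Delta_2^p$. ∎

## 7 Conclusion and Perspectives

We divided the finite-valued fragments into three kinds. If the core algebra has an edge operation, all MIRs have bounded degree. If it has a WNU operation but no edge operation, bounded degree can always be reached, but in general only by repeating formulas. In all other fragments, some bases require linear degree regardless of repetition. We also showed that recognizing MIRs of classical bases is $\Pi_2^p$-complete.

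Several questions remain. The constant $c(q)$ is very large, and we do not know its true order of growth. Our lower bounds use formulas of unbounded length, so they do not classify individual finite languages with duality of bounded degree. In particular, we do not know whether 3-CNF or 3-colouring has such a duality. Finally, the least degree of an MIR could be studied as an inconsistency measure.

## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
2. Andrews, P.B.: Theorem proving via general matings. Journal of the ACM 28(2), 193–214 (1981)
3. Barto, L., Kozik, M.: Constraint satisfaction problems solvable by local consistency methods. Journal of the ACM 61(1), article 3 (2014)
4. Barto, L., Krokhin, A., Willard, R.: Polymorphisms, and how to use them. In: The Constraint Satisfaction Problem: Complexity and Approximability. Dagstuhl Follow-Ups, vol. 7, pp. 1–44 (2017)
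5. Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Varieties with few subalgebras of powers. Transactions of the AMS 362(3), 1445–1473 (2010)
6. Bulatov, A.A.: A dichotomy theorem for nonuniform CSPs. In: FOCS 2017, pp. 319–330 (2017)
7. Bulatov, A.A., Krokhin, A., Larose, B.: Dualities for constraint satisfaction problems. In: Complexity of Constraints. LNCS, vol. 5250, pp. 93–124. Springer (2008)
8. Feder, T., Vardi, M.Y.: The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. SIAM Journal on Computing 28(1), 57–104 (1998)
9. Hell, P., Nešetřil, J., Zhu, X.: Duality and polynomial testing of tree homomorphisms. Transactions of the AMS 348(4), 1281–1297 (1996)
10. Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM Journal on Computing 39(7), 3023–3037 (2010)
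11. Kazda, A., Zhuk, D.: Existence of cube terms in finite algebras. arXiv:1901.04975
12. Kozik, M.: Weak consistency notions for all the CSPs of bounded width. In: LICS 2016, pp. 633–641 (2016)
13. Marković, P., Maróti, M., McKenzie, R.: Finitely related clones and algebras with cube terms. Order 29, 345–359 (2012)
14. Maróti, M., McKenzie, R.: Existence theorems for weakly symmetric operations. Algebra Universalis 59, 463–489 (2008)
15. Papadimitriou, C.H., Wolfe, D.: The complexity of facets resolved. Journal of Computer and System Sciences 37(1), 2–13 (1988)
16. Salhi, Y.: A variable occurrence-centric framework for inconsistency handling. In: AAAI 2025. Extended version on arXiv (December 2024)
17. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978, pp. 216–226 (1978)
18. Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer Science 3(1), 1–22 (1976)
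19. Szeider, S.: Homomorphisms of conjunctive normal forms. Discrete Applied Mathematics 130(2), 351–365 (2003)
20. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8(1), 85–89 (1984)
21. Vanackere, G.: Ambiguity-adaptive logic. Logique et Analyse 159, 261–280 (1997)
22. Zhuk, D.: A proof of the CSP dichotomy conjecture. Journal of the ACM 67(5), article 30 (2020)
23. Zhuk, D.: Strong subalgebras and the constraint satisfaction problem. Journal of Multiple-Valued Logic and Soft Computing 36 (2021). Statement numbers follow arXiv:2005.00593
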